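\documentclass[a4paper,12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\title{Learning Strategy-Proof Assignments of Many Treatments From Stated Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
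We study how much data is needed to assign one of $K$ treatments on the basis of stated rankings. Outcomes lie in $[0,1]$ and may depend on preferences in any way. The benchmark is the best strategy-proof rule, and such rules have $2^K-2$ free parameters. We show that if rankings arise from independent random utilities, as in the logit model, the minimax regret from $n$ observations has exact order $\log(eK/\log n)/\log n$ for $K\ge20$ and $K\le n\le2^{K/2}$. A fixed small regret $\varepsilon$ thus takes $K^{\Theta(1/\varepsilon)}$ observations, a number polynomial in $K$. If rankings are unrestricted, the cost is exponential, and we find its exact base: securing a fixed fraction $\theta$ of the benchmark welfare, up to a vanishing error, takes $(1+\theta(1-\theta)^{(1-\theta)/\theta})^{K+o(K)}$ observations. One strictly strategy-proof trial attains both bounds, and observing all potential outcomes would improve neither. We also show that self-selection from a menu, which is optimal for two treatments, attains only a fraction of order $(\log K)/K$ of the benchmark in the worst case.
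\end{abstract}

\section{Introduction}

How a person ranks training programs or therapies often predicts which of them will work for that person. A policymaker may therefore want an \emph{individualized treatment rule (ITR)} that depends on this ranking. Rankings are private, however, and cost nothing to misstate. A rule that uses them has to make honest answers worthwhile.

Kido (2023) solves this problem for two treatments. The optimal ITR is strategy-proof, and it can be taken either to impose one treatment or to let everyone choose. It can be learned with regret of order $n^{-1/2}$ from a trial that rewards truthful reports. For more treatments, that paper suggests comparing lotteries by first-order stochastic dominance and leaves the problem open.

With $K$ treatments, the main statistical question is the dependence on $K$. There are $K!$ preference types, each with its own treatment effects, and strategy-proof ITRs form a polytope of dimension $2^K-2$. Even for moderate $K$, most people to whom a rule is applied may have a ranking that never occurred in the trial. It is not evident that a trial can tell the policymaker how to treat them.

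We answer this question for outcomes in $[0,1]$, with the best strategy-proof ITR as the benchmark. We first show that the difficulty cannot be avoided by letting people choose from a menu. In the worst case, the best menu delivers a fraction of order $(\log K)/K$ of the benchmark welfare (Proposition~\ref{prop:menu}).

Our main result, Proposition~\ref{prop:main}, shows that the curse of dimensionality disappears under standard models of discrete choice. Suppose that rankings are generated by independent random utilities with unknown distributions. For $K\ge20$ and $K\le n\le2^{K/2}$, the minimax regret is then
\[
\frac{\log(eK/\log n)}{\log n}
\]
up to universal constant factors. For any fixed accuracy, a sample of size polynomial in $K$ suffices to compete with \emph{all} strategy-proof ITRs. No smoothness, sparsity, or functional form is imposed on treatment effects. The regularity comes from the incentive constraints: a strategy-proof rule cannot react much to the removal of a small random share of the treatments that a person ranks above a given one. Polynomial samples also suffice for mixed logit models with a fixed number of bounded random coefficients.

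Proposition~\ref{prop:free} shows that a restriction on preferences is necessary and gives the exact cost of having none. To secure a fraction $\theta$ of the benchmark welfare in every population, up to an error that vanishes as $K$ grows, the critical sample size is $b(\theta)^{K+o(K)}$, where
\begin{equation}\label{eq:b}
b(\theta)=1+\theta(1-\theta)^{(1-\theta)/\theta}\quad(0<\theta<1),\qquad b(1)=2.
\end{equation}
For example, half of the benchmark welfare costs $1.25^{K+o(K)}$ observations.

\paragraph{Related Literature}
We use the regret criterion of Manski (2004). The bounds of Kitagawa and Tetenov (2018) and, for several treatments, Zhou et al.\ (2023) grow with a complexity measure of the policy class. For the class of all strategy-proof ITRs, we know of no earlier bound that is polynomial in $K$. Our trial is the $K$-arm version of a design of Kido (2023). Kaji (2026) uses report-dependent lotteries for identification in multi-arm trials with noncompliance, whereas we assume compliance and study regret.

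Gibbard (1977) characterizes strategy-proof rules that map rankings to lotteries. Ma (2023) studies such rules for a seller with fixed prices, relates them to submodular functions, and gives instances in which menus earn asymptotically at most $2/e$ of the optimal revenue. There the designer's payoff from a product does not depend on the buyer's type. We do not claim novelty for the submodular representation in Lemma~\ref{lem:sub}, which rests on the greedy formula of Edmonds (1970).

Independent and correlated values are known to differ sharply in the sample complexity of auctions (Dughmi et al., 2014; Gonczarowski \& Weinberg, 2021). In that setting, learning the distribution of types is the whole problem. In ours, an arbitrary outcome regression remains unknown even when this distribution is given.

Several of our tools come from learning theory. The passage from noise stability to low-degree approximation follows Linial et al.\ (1993) and Klivans et al.\ (2004). Cheraghchi et al.\ (2012) and Feldman et al.\ (2014) apply it to the \emph{values} of a submodular function. Assignment probabilities are \emph{increments} of such a function, and we must approximate all $K$ of them with a total error that does not grow with $K$. Proving hardness of learning with a matroid built from random sets is an idea of Balcan and Harvey (2018), though our matroid is different. Finally, $\log b(\theta)$ is the capacity of the Z-channel, and the same constant governs approximate exhaustive search (Esmer et al., 2022). We attain it by a soft-covering argument in the manner of Wyner (1975) and Han and Verd\'u (1993).

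\paragraph{Organization of Paper}
Section~\ref{sec:model} sets up the model and describes strategy-proof ITRs. Section~\ref{sec:data} presents the trial, the statistical rules, and their regret. Section~\ref{sec:end} discusses what remains open. Appendix~\ref{sec:proofs} contains the proofs. Logarithms are natural unless a base is shown, and $c,C$ denote positive universal constants.

\section{Treatment Assignment Problems With Many Treatments}\label{sec:model}

\subsection{Model}

Let $\cD=\{1,\dots,K\}$, $K\ge2$, be the set of treatments, and let $\cT$ be the set of its strict rankings. An individual has a true ranking $T\in\cT$ and potential outcomes $Y(d)\in[0,1]$, $d\in\cD$. A \emph{population} $P$ is a joint distribution of these variables. Assigned treatments are taken, and there is no interference.

For $t\in\cT$, let $U_d(t)$ be the set of treatments that $t$ ranks strictly above $d$. A \emph{top set} of $t$ consists of its $j$ best treatments for some $0\le j\le K$. An ITR $\delta$ gives a lottery $\delta(\cdot\mid t)$ on $\cD$ to anyone who states $t$.

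\begin{assumption}[Preference Statements]\label{as:eu}
Individuals know the ITR. Each states a ranking that maximizes the expectation of a utility function representing her true ranking.
\end{assumption}

We maintain Assumption~\ref{as:eu} throughout.

\begin{definition}
An ITR $\delta$ is \emph{strategy-proof} if $\delta(S\mid t)\ge\delta(S\mid t')$ for all $t,t'\in\cT$ and every top set $S$ of $t$.
\end{definition}

Under such a rule, the truthful lottery stochastically dominates every other available lottery. As rankings are strict, every optimal statement yields that same lottery. Welfare is therefore
\begin{equation}\label{eq:W}
W(\delta)=\E\Big[\sum_{d\in\cD}Y(d)\,\delta(d\mid T)\Big],
\end{equation}
whatever the intensities of preference are. Let $W^*=W^*(P)$ be the maximum of $W$ over strategy-proof ITRs. We impose strategy-proofness as a design requirement and do not claim that it is costless for $K\ge3$.

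\subsection{Optimal Individualized Treatment Rules}

Let $\cV$ be the polytope of nondecreasing submodular functions $v$ on the subsets of $\cD$ with $v(\emptyset)=0$ and $v(\cD)=1$. For $d\notin S$, write $v(d\mid S)=v(S\cup\{d\})-v(S)$. Submodularity says that this increment is nonincreasing in $S$.

\begin{lemma}\label{lem:sub}
The strategy-proof ITRs are exactly the rules $\delta_v(d\mid t)=v(d\mid U_d(t))$ with $v\in\cV$.
\end{lemma}

The optimal rule thus solves a linear program over $\cV$. The simplest feasible rules are \emph{menus}, under which each individual receives her favorite treatment from a nonempty set $A$. They correspond to $v(S)=1\{S\cap A\ne\emptyset\}$. Let $W^{\mathrm{menu}}$ be the welfare of the best menu. For $K=2$, Proposition~1 of Kido (2023) implies $W^{\mathrm{menu}}=W^*$.

\begin{proposition}\label{prop:menu}
Every population satisfies $W^{\mathrm{menu}}\ge\frac{\log K}{18K}\,W^*$. For every $K\ge2$, some population with $W^*>0$ satisfies $W^{\mathrm{menu}}\le\frac{2\log_2(K+1)}{K}\,W^*$.
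\end{proposition}

We therefore work with all of $\cV$. Both of our statistical rules rest on the following property. A \emph{$\theta$-sample} is a random set that contains each treatment independently with probability $\theta$.

\begin{lemma}\label{lem:stab}
Let $v\in\cV$, $t\in\cT$, and $\theta\in(0,1]$, and let $B$ be a $\theta$-sample. Then
\[
\sum_{d\in\cD}\E\big|v(d\mid U_d(t)\cap B)-v(d\mid U_d(t))\big|
=\frac{\E v(B)}{\theta}-1\le\frac1\theta-1.
\]
\end{lemma}

The left side sums over all $K$ treatments, yet the bound does not involve $K$.

\section{Data-Dependent Decision of Strategy-Proof ITRs}\label{sec:data}

\subsection{The Trial and the Regret Criterion}

Draw $n$ participants independently from $P$. Announce that the treatment stated in position $j$ will be assigned with probability
\begin{equation}\label{eq:trial}
\frac1{2K}+\frac{K+1-j}{K(K+1)}.
\end{equation}
These probabilities sum to one and strictly decrease in $j$. By the rearrangement inequality, the true ranking is the unique optimal statement. We thus observe $T_i$, the treatment $D_i$, and $Y_i=Y_i(D_i)$. With $p(d\mid t)$ denoting the propensity score in \eqref{eq:trial}, put $\Gamma_i(d)=Y_i1\{D_i=d\}/p(d\mid T_i)$. Then
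\begin{equation}\label{eq:score}
\E[\Gamma_i(d)\mid T_i]=\E[Y_i(d)\mid T_i]\le1,\qquad
\E[\Gamma_i(d)^2\mid T_i]\le2K.
\end{equation}
For any array $g(d\mid t)$, define $W(g)$ by \eqref{eq:W}. The sample average $\widehat W(g)$ of $\sum_d\Gamma_i(d)g(d\mid T_i)$ is unbiased for $W(g)$.

A \emph{statistical treatment rule (STR)} $\widehat\delta$ maps the data, possibly at random, to a strategy-proof ITR. For a class $\cP$ of populations and $\theta\in(0,1]$, define
\[
\cR_\theta(\cP,n)=\inf_{\widehat\delta}\sup_{P\in\cP}\big\{\theta W^*(P)-\E_PW(\widehat\delta)\big\}.
\]
The usual minimax regret is $\cR_1$. Define $\cR^{\mathrm{full}}_\theta$ in the same way for STRs that see each participant's true ranking and \emph{all} her potential outcomes. Such data can simulate any scheme for assigning treatments to the $n$ participants, including an adaptive one. In particular, $\cR^{\mathrm{full}}_\theta\le\cR_\theta$. We prove upper bounds for $\cR_\theta$ and lower bounds for $\cR^{\mathrm{full}}_\theta$.

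\subsection{Rankings Generated by Independent Utilities}

\begin{assumption}[Independence Within $J$ Classes]\label{as:ind}
There are a latent class $Z\in\{1,\dots,J\}$ and real random variables $u_1,\dots,u_K$, independent and atomless given $Z$, such that $T$ is distributed as the ranking by decreasing $u_d$.
\end{assumption}

The distributions are unknown and may differ across treatments and classes. Nothing is assumed about outcomes given $T$. Let $\cP_J$ consist of the populations in which the law of $T$ is within total variation distance $K^{-2}$ of a law satisfying Assumption~\ref{as:ind}. Let $\cP_{\mathrm{unif}}\subset\cP_1$ consist of those in which $T$ is uniform on $\cT$.

\begin{example}
Logit and independent probit models lie in $\cP_1$. Consider also the mixed logit model $u_d=\alpha_d+x_d^\top\xi+\epsilon_d$. Here $\|x_d\|_1\le M$ for some $M>0$, the coefficient $\xi\in[-1,1]^r$ has any distribution, and the $\epsilon_d$ are standard Gumbel variables, independent of one another and of $\xi$. Given $\xi$, the probability of a ranking is a product of $K$ logit probabilities. Moving each coordinate of $\xi$ by at most $h$ changes it by a factor between $e^{-2KMh}$ and $e^{2KMh}$. Rounding $\xi$ with $h=1/(2MK^3)$ shows that the model lies in $\cP_J$ for $J=\lceil2MK^3\rceil^r$.
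\end{example}

Fix an integer $1\le k\le K$ and put $V_k=\sum_{j=0}^k\binom Kj$. Identify a subset of $\cD$ with its indicator vector. Let $\cH_k$ be the class of functions $1\{g\ge0\}$ on these subsets, where $g$ is a polynomial of degree at most $k$.

\begin{lemma}\label{lem:degree}
Let $U$ be a random subset of $\cD\setminus\{d\}$ whose membership indicators are independent. Let $B$ be an independent $\frac{k}{k+1}$-sample. For every $\{0,1\}$-valued function $f$ on the subsets of $\cD\setminus\{d\}$, some $h\in\cH_k$ satisfies
\[
\PP\big(f(U)\ne h(U)\big)\le7\,\PP\big(f(U)\ne f(U\cap B)\big).
\]
\end{lemma}

Our STR $\widehat\delta_k$ uses this lemma to evaluate each ITR through a simpler surrogate.

\emph{Step 1: fit the rankings.} A \emph{grid model} draws a class in $\{1,\dots,J\}$. Given the class, it draws independent levels in $\{1,\dots,K^4\}$ for the treatments. It then ranks them by level and breaks ties by index. Let $\cG$ be the finite set of grid models whose class probabilities are multiples of $1/(4JK^2)$ and whose level probabilities are multiples of $1/(4K^7)$. Select a member of $\cG$ from the first $\lfloor n/2\rfloor$ rankings by the minimum distance method (Devroye \& Lugosi, 2001, Chapter~6).

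\emph{Step 2: form surrogates.} In the selected model, let $\omega_d$ be the pair consisting of the class and the level of $d$. Let $w_d(\cdot\mid t)$ be its conditional distribution given the ranking $t$. Given $\omega_d=\omega$, the set $U_d(T)$ has independent membership indicators. For each $f$, fix an approximation $h_{d,\omega}[f]\in\cH_k$ supplied by Lemma~\ref{lem:degree} for this conditional law. On null events, choose the distribution and the approximation arbitrarily. For $v\in\cV$, set $f_{v,d,s}(S)=1\{v(d\mid S)>s\}$ and
\begin{equation}\label{eq:sur}
g_v(d\mid t)=\sum_\omega w_d(\omega\mid t)\int_0^1h_{d,\omega}[f_{v,d,s}]\big(U_d(t)\big)\,ds.
\end{equation}

\emph{Step 3: optimize.} Using the remaining observations, choose $\widehat v\in\cV$ to maximize $\widehat W(g_v)$, and output $\widehat\delta_k=\delta_{\widehat v}$. A maximizer exists because \eqref{eq:sur} is continuous in $v$.

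The surrogates are used only for evaluation. The output is exactly strategy-proof, even if Assumption~\ref{as:ind} fails.

\begin{proposition}\label{prop:main}
The following statements hold.
\begin{enumerate}
\item For all $J\ge1$, $n\ge2$, and $1\le k\le K$,
\[
\sup_{P\in\cP_J}\big\{W^*-\E_PW(\widehat\delta_k)\big\}\le\frac{26}{k}+CK^4\sqrt{\frac{JV_k}{n}}.
\]
\item If $1\le k<K$ and $n\le\binom Kk/(4k)$, then $\cR^{\mathrm{full}}_1(\cP_{\mathrm{unif}},n)\ge1/(8k)$.
\item If $K\ge20$, $K\le n\le2^{K/2}$, $J\le\sqrt n$, and $\cP_{\mathrm{unif}}\subseteq\cP\subseteq\cP_J$, then
\[
c\,\frac{\log(eK/\log n)}{\log n}\le\cR^{\mathrm{full}}_1(\cP,n)\le\cR_1(\cP,n)\le C\,\frac{\log(eK/\log n)}{\log n}.
\]
\end{enumerate}
\end{proposition}

Fix a small $\varepsilon>0$ and let $K$ grow. Part (i) with $k=\lceil52/\varepsilon\rceil$ shows that $O(JK^{9+52/\varepsilon}/\varepsilon^2)$ observations give regret at most $\varepsilon$. Part (ii) shows that the exponent of $K$ must be of order $1/\varepsilon$. By part (iii), the minimax rate for nonparametric utility distributions is the same as for the logit model, and the same as for known uniform rankings.

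\begin{remark}[The Role of Incentives]
Suppose that rankings were observable and that all ITRs were allowed. Let $T$ be uniform and $Y(d)=\sigma(T,d)$, where the $\sigma(t,d)$ are independent fair bits. The best rule has mean welfare $1-2^{-K}$. An STR has mean welfare at most $1/2+n/(2K!)$, since it knows nothing about unseen rankings. Small regret would then need a sample of order $K!$. The polynomial bound thus depends on strategy-proofness as well as on Assumption~\ref{as:ind}.
\end{remark}

\subsection{Unrestricted Rankings}

Let $\cP_{\mathrm{all}}$ be the class of all populations with $K$ treatments. For $v\in\cV$ and a $\theta$-sample $B$, define the \emph{thinned} function
\begin{equation}\label{eq:thin}
v^\theta(S)=\E v(S\cap B)+\big(1-\E v(B)\big)\frac{|S|}{K},
\end{equation}
which again belongs to $\cV$. The corresponding ITR keeps each treatment with probability $\theta$, applies $v$ to the ranking of the kept treatments, and spreads the unused probability uniformly. Let $\widehat\delta^{\,\theta}$ maximize $\widehat W$, computed on the whole sample, over $\{\delta_{v^\theta}:v\in\cV\}$.

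\begin{proposition}\label{prop:free}
Fix $\theta\in(0,1]$ and $a>1$. Let $n=\lceil a^K\rceil$, and let $b$ be given by \eqref{eq:b}.
\begin{enumerate}
\item If $a>b(\theta)$, there is $\gamma>0$ such that, for all large $K$,
\[
\E_PW(\widehat\delta^{\,\theta})\ge\theta W^*(P)-e^{-\gamma K}\quad\text{for every }P\in\cP_{\mathrm{all}}.
\]
\item If $a<b(\theta)$, then $\liminf_{K\to\infty}\cR^{\mathrm{full}}_\theta(\cP_{\mathrm{all}},n)>0$.
\end{enumerate}
\end{proposition}

At the exponential scale, random thinning is thus an optimal way to trade welfare for data at every $\theta$. The case $\theta=1$ gives a direct contrast with Proposition~\ref{prop:main}. Without a restriction on rankings, the minimax regret stays bounded away from zero even with $1.99^K$ participants.

\section{Conclusion}\label{sec:end}

The feasibility of learning a strategy-proof assignment of many treatments depends on how preferences are distributed. Under independent utilities, the incentive constraints provide enough regularity to reach any fixed accuracy with polynomially many observations. Under arbitrary dependence, each fixed share of the optimal welfare has an exponential cost, with base $b(\theta)$.

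Our results concern sample size. We do not give polynomial-time algorithms for the STRs, and we have not optimized the constants or the powers of $K$ in Proposition~\ref{prop:main}(i). The benchmark excludes rules that screen on the intensity of preferences. We also leave open whether the rate in Proposition~\ref{prop:main} can be reached by a trial that records only choices from menus and the resulting outcomes.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Let $\delta$ be strategy-proof, and put $v(S)=\max_t\delta(S\mid t)$. This function is nondecreasing, with $v(\emptyset)=0$ and $v(\cD)=1$. The maximum is attained by every ranking that has $S$ as a top set, so $\delta=\delta_v$. Given $S$ and $S'$, take $t$ for which both $S\cap S'$ and $S\cup S'$ are top sets. Then
\[
v(S)+v(S')\ge\delta(S\mid t)+\delta(S'\mid t)=v(S\cap S')+v(S\cup S').
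\]

Conversely, let $v\in\cV$. For every $S$ and $t$, telescoping along $t$ gives
\begin{equation}\label{eq:tele}
\sum_{d\in S}v(d\mid U_d(t)\cap S)=v(S).
\end{equation}
The case $S=\cD$ shows that $\delta_v(\cdot\mid t)$ is a lottery. By submodularity, \eqref{eq:tele} implies $\delta_v(S\mid t)\le v(S)$, with equality when $S$ is a top set of $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:menu}]
Fix $v\in\cV$. As outcomes are nonnegative, the first claim follows from a random menu $A$ such that
\begin{equation}\label{eq:menu}
\PP(d\in A,\ A\cap U=\emptyset)\ge\frac{\log K}{18K}\,v(d\mid U)\quad\text{whenever }d\notin U.
\end{equation}
Put $\beta=\frac13\log K$ and start with $G=\cD$. While $|G|\ge K^{2/3}$, remove from $G$ a block $F\subseteq G$ that maximizes $|F|e^{-\beta v(F)}$. Each block has $|F|\ge|G|e^{-\beta}\ge e^\beta$. Let $G_0$ be the final remainder.

If $G_0\ne\emptyset$, then with probability $1/2$ let $A$ be a uniform singleton from $G_0$. This gives \eqref{eq:menu} for $d\in G_0$, since $K^{-2/3}/2\ge(\log K)/(18K)$. With probability $|F|/(2K)$, select block $F$, draw $s\ge1$ with probability $1/(s(s+1))$, and let $A$ consist of $s$ independent uniform draws from $F$. Put any remaining probability on an arbitrary menu.

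Let $d\in F$, $x=v(d\mid U)$, and $y=|U\cap F|/|F|$. Since $v(F)-v(U\cap F)\ge x$, the choice of $F$ gives $y\le e^{-\beta x}$. Hence $y+1/|F|\le2e^{-\beta x}$. The function $\phi(z)=\sum_{s\ge1}z^s/(s(s+1))$ is convex on $[0,1]$, and $\phi'(z)\ge\frac12+\frac13\log\frac1{1-z}$ for $z<1$. Given that $F$ is selected, the probability in \eqref{eq:menu} is
\[
\phi(1-y)-\phi\Big(1-y-\frac1{|F|}\Big)\ge\frac1{|F|}\Big(\frac12+\frac{\beta x-\log2}{3}\Big)\ge\frac{\beta x}{3|F|}.
\]
Multiplying by $|F|/(2K)$ proves \eqref{eq:menu}.

For the second claim, let $r=\lfloor\log_2(K+1)\rfloor$ and $K'=2^r-1\ge K/2$. Identify $K'$ treatments with the nonzero vectors of $\mathbb F_2^r$. The other treatments are ranked last by everyone and count as zero vectors. An individual is a uniform pair $(h,d)$, where $h$ is a linear functional with $h(d)=1$. There are $K'2^{r-1}$ such pairs. She ranks the nonzero vectors of $\ker h$ first and $d$ next. Her outcome is one under $d$ and zero otherwise.

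The function $v(S)=\dim(\operatorname{span}S)/r$ yields welfare $1/r$. A menu whose nonzero vectors form $A$ succeeds for $(h,d)$ only if $d\in A$ and $h=1$ on $A$. If such an $h$ exists and $A$ spans dimension $j\ge1$, there are $2^{r-j}$ such functionals, and $|A|\le2^{j-1}$. The menu therefore has welfare at most $1/K'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
Apply \eqref{eq:tele} with $S=B$. The event $\{d\in B\}$ is independent of $U_d(t)\cap B$, so $\theta\sum_d\E v(d\mid U_d(t)\cap B)=\E v(B)\le1$. Each difference in the lemma is nonnegative by submodularity, and $\sum_dv(d\mid U_d(t))=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
Put $\theta=k/(k+1)$, $U'=U\cap B$, and $\pi_j=\PP(j\in U)$. For each $j$ with $0<\pi_j<1$, let $\chi_j$ and $\chi'_j$ be the standardized indicators of $j\in U$ and $j\in U'$. Then $\E[\chi_j\mid U']=\rho_j\chi'_j$, where the correlation $\rho_j$ satisfies
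\[
\rho_j^2=\frac{\theta(1-\pi_j)}{1-\theta\pi_j}\le\theta.
\]
Expand $f(U)=\sum_A\widehat f_A\prod_{j\in A}\chi_j$ in the orthonormal product basis. Independence across $j$ gives $\E[f(U)\mid U']=\sum_A\widehat f_A\prod_{j\in A}\rho_j\chi'_j$. Conditional expectation minimizes squared error, so
\[
\PP\big(f(U)\ne f(U')\big)\ge\E\big(f(U)-\E[f(U)\mid U']\big)^2
\ge\sum_A\widehat f_A^{\,2}(1-\theta^{|A|})
\ge(1-e^{-1})\sum_{|A|>k}\widehat f_A^{\,2}.
\]
Let $g$ be the part of the expansion with $|A|\le k$, and put $h=1\{g\ge1/2\}\in\cH_k$. Wherever $h\ne f$, we have $|f-g|\ge1/2$. Thus $\PP(f(U)\ne h(U))\le4\sum_{|A|>k}\widehat f_A^{\,2}$, and $4/(1-e^{-1})<7$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(i)]
Let $\mu$ be the law of $T$, and let $\widehat\mu$ be the ranking law of the selected grid model. By Step~3, the realized regret is at most
\begin{equation}\label{eq:split}
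2\sup_{v\in\cV}|W(\delta_v)-W(g_v)|+2\sup_{v\in\cV}|\widehat W(g_v)-W(g_v)|.
\end{equation}

\emph{The fitted model.} Take a model satisfying Assumption~\ref{as:ind}, and put $L=K^4$. Within each class, cut the real line into $L$ intervals of equal mass under the average of the $K$ utility distributions. The probability that some two utilities share an interval is at most $L(K/L)^2/2=1/(2K^2)$. Outside this event, the intervals determine the ranking.

A distribution on $m$ points can be rounded to multiples of $1/M$ at a total variation cost of at most $m/M$. Rounding the class probabilities as in Step~1 therefore costs at most $1/(4K^2)$, and so does rounding the $K$ level distributions in each class. Hence, for $P\in\cP_J$, the law $\mu$ is within $2K^{-2}$ of the ranking law of some member of $\cG$. Moreover,
\[
|\cG|\le\binom{4JK^2+J}{J}(4K^7+1)^{JK^5},\qquad\text{so}\qquad\log|\cG|\le CJK^6.
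\]
The total variation error of the minimum distance estimate is at most three times that of the best candidate, plus twice the largest error of the empirical frequency over a fixed family of at most $|\cG|^2$ events (Devroye \& Lugosi, 2001, Chapter~6). With Hoeffding's inequality, this yields
\begin{equation}\label{eq:tv}
\E\,\TV(\widehat\mu,\mu)\le6K^{-2}+CK^3\sqrt{J/n}.
\end{equation}

\emph{Approximation error.} Condition on the first part of the sample. Write $\widehat\PP$ and $\widehat\E$ for the selected model together with an independent $\frac{k}{k+1}$-sample $B$, and abbreviate $U_d=U_d(T)$. We have $v(d\mid S)=\int_0^1f_{v,d,s}(S)\,ds$. Using \eqref{eq:sur}, then Lemma~\ref{lem:degree} conditionally on $\omega_d$, and then Lemma~\ref{lem:stab}, we obtain
\begin{align*}
\sum_d\widehat\E|\delta_v(d\mid T)-g_v(d\mid T)|
&\le\sum_d\int_0^1\widehat\PP\big(f_{v,d,s}(U_d)\ne h_{d,\omega_d}[f_{v,d,s}](U_d)\big)\,ds\\
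&\le7\sum_d\int_0^1\widehat\PP\big(f_{v,d,s}(U_d)\ne f_{v,d,s}(U_d\cap B)\big)\,ds\\
&=7\sum_d\widehat\E\big|v(d\mid U_d\cap B)-v(d\mid U_d)\big|\le\frac7k.
\end{align*}
The function $t\mapsto\sum_d|\delta_v(d\mid t)-g_v(d\mid t)|$ takes values in $[0,K]$. As outcomes lie in $[0,1]$,
\begin{equation}\label{eq:bias}
\sup_v|W(\delta_v)-W(g_v)|\le\frac7k+K\,\TV(\widehat\mu,\mu).
\end{equation}

\emph{Estimation error.} Keep the conditioning, and let $P_{n'}$ average over the remaining $n'\ge n/2$ observations. Each integral in \eqref{eq:sur} is a convex combination of members of $\cH_k$. Therefore
\[
\sup_v|\widehat W(g_v)-W(g_v)|\le\sum_{d,\omega}\max_{h\in\cH_k}
\big|(P_{n'}-P)\big[\Gamma(d)w_d(\omega\mid T)h(U_d)\big]\big|.
\]
The polynomials defining $\cH_k$ form a space of dimension $V_k$, so $\cH_k$ has VC dimension at most $V_k$. Sauer's lemma gives $\log|\cH_k|\le V_k\log(2^K+1)\le KV_k$.

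For a finite class $\mathcal F$ with envelope $F$, symmetrization and the sub-Gaussian maximal inequality give
\[
\E\max_{f\in\mathcal F}|(P_{n'}-P)f|\le2\sqrt{2\log(2|\mathcal F|)\,\E F^2/n'}.
\]
For the pair $(d,\omega)$, \eqref{eq:score} gives $\E F^2\le2K\,\E w_d(\omega\mid T)$. There are $JK^4$ values of $\omega$, and the weights sum to one. Hence $\sum_\omega\sqrt{\E w_d(\omega\mid T)}\le\sqrt{JK^4}$ by the Cauchy--Schwarz inequality. Summing over $d$,
\[
\E\sup_v|\widehat W(g_v)-W(g_v)|\le CK^4\sqrt{JV_k/n}.
\]
Combine this with \eqref{eq:split}--\eqref{eq:bias}, and use $14/k+12/K\le26/k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(ii)]
Attach an independent fair bit $\sigma(S)$ to each $k$-element set $S$. Given $\sigma$, let $T$ be uniform, and let $S(T)$ be its top set of size $k$. The treatment in position $k$ has outcome $\sigma(S(T))$, and the one in position $k+1$ has outcome $1-\sigma(S(T))$. All other outcomes equal $1/2$. Define
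\[
v_\sigma(S)=
\begin{cases}
|S|/k,&|S|<k,\\
(2k-1+\sigma(S))/(2k),&|S|=k,\\
1,&|S|>k.
\end{cases}
\]
The scaled increment $2k\,v_\sigma(d\mid S)$ equals $2$ for $|S|\le k-2$. It lies in $\{1,2\}$ for $|S|=k-1$, lies in $\{0,1\}$ for $|S|=k$, and vanishes for larger $S$. Thus $v_\sigma\in\cV$. Under this rule, the mean outcome given $T$ is $1/2+\sigma(S(T))/(2k)$. Averaging over $\sigma$ gives $\E W^*\ge1/2+1/(4k)$.

Now apply any STR to a new individual. The probability that her set $S(T)$ occurred in the sample is at most $n/\binom Kk\le1/(4k)$. If it did not occur, its bit is independent of the data, and every treatment has conditional mean outcome $1/2$. The average welfare of the STR is thus at most $1/2+1/(8k)$. Its regret is at least $1/(8k)$ for some $\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}(iii)]
Put $x=\log n$, $z=\log(eK/x)\ge1$, and $\kappa=x/z\in[1/2,K/2]$. The claimed rate is $1/\kappa$. The function $\psi(y)=y\log(eK/y)$ increases on $(0,K]$, and $\psi(\kappa)=\kappa(z+\log z)\in[x,2x]$. For integers $1\le k\le K/2$, the standard binomial bounds give
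\[
0.4\,\psi(k)\le k\log(K/k)\le\log\binom Kk\le\log V_k\le\psi(k).
\]
If $A\ge1$ and $Ay\le K$, then $\log(eK/(Ay))\ge1$, and hence
\begin{equation}\label{eq:psi}
\psi(Ay)\ge\frac{A}{1+\log A}\,\psi(y).
\end{equation}

Regret is at most one, so for the upper bound we may assume $\kappa\ge\kappa_0$ for a large universal $\kappa_0\ge50$. By \eqref{eq:psi} with $y=1$, a suitable $\kappa_0$ ensures $x\ge\psi(\kappa_0)/2\ge64\log K$, that is, $K^4\le n^{1/16}$. Take $k=\lfloor\kappa/25\rfloor$. Then $\log V_k\le\psi(\kappa/25)\le x(2+\log25)/25\le x/4$. Since $J\le\sqrt n$, part (i) bounds the regret by $C/\kappa+Cn^{-1/16}$. The second term is $O(1/\kappa)$ because $\kappa\le\log n$.

For the lower bound, take $k=\min\{\lceil40\kappa\rceil,\lfloor K/2\rfloor\}\le42\kappa$. If $k=\lfloor K/2\rfloor$, then $K\ge20$ gives $\binom Kk\ge2^K/(K+1)\ge2K\,2^{K/2}\ge4kn$. Otherwise, \eqref{eq:psi} gives $\log\binom Kk\ge16x/(1+\log40)\ge3x\ge\log(4kn)$. Part (ii) applies in both cases.
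\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}(i)]
Let $Q(X\mid U)=\PP(U\cap B=X)$ for a $\theta$-sample $B$. By \eqref{eq:thin},
\[
v^\theta(d\mid U)=\sum_{X\subseteq U}Q(X\mid U)\Big[\theta v(d\mid X)+\frac{1-\E v(B)}K\Big].
\]
Submodularity gives $v^\theta(d\mid U)\ge\theta v(d\mid U)$, so some thinned rule has welfare at least $\theta W^*$. Lemma~\ref{lem:stab} gives $\E v(B)\ge\theta$, so each bracket lies in $[0,1]$. With $P_n$ the sample average, it follows that
\begin{equation}\label{eq:cover}
\theta W^*-W(\widehat\delta^{\,\theta})\le2\sum_d\sum_X\big|(P_n-P)[\Gamma(d)Q(X\mid U_d(T))]\big|.
\end{equation}

Write $b=b(\theta)$, choose $a_1\in(b,a)$, and let $\nu(X)=(b-1)^{|X|}/b^K$. This is a probability distribution on the subsets of $\cD$. Split $Q=Q_1+Q_2$, where $Q_1=Q\,1\{Q\le a_1^K\nu\}$. If $\theta=1$, then $Q_2=0$. If $\theta<1$ and $X\subseteq U$, then
\[
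\frac{Q(X\mid U)}{\nu(X)}=b^K(1-\theta)^{|U|-|X|/\theta}.
\]
This ratio exceeds $a_1^K$ only if $|X|-\theta|U|>\zeta K$, where $\zeta=\theta\log(a_1/b)/\log\frac1{1-\theta}>0$. Hoeffding's inequality gives $\sum_XQ_2(X\mid U)\le e^{-2\zeta^2K}$ for every $U$. For $\theta=1$, the same bound holds with $\zeta=1$.

Fix $d$. By \eqref{eq:score}, the part $Q_2$ contributes at most $2e^{-2\zeta^2K}$ to the expected inner sum in \eqref{eq:cover}. Bounding each remaining term by its standard deviation, we find that $Q_1$ contributes at most
\[
\sum_X\sqrt{\frac{2Ka_1^K\,\nu(X)\,\E Q(X\mid U_d(T))}{n}}\le\sqrt{\frac{2Ka_1^K}{n}},
\]
where the last step is the Cauchy--Schwarz inequality. Both contributions decay exponentially in $K$, uniformly in $P$, and so does their sum over $d$.
\end{proof}

The lower bound needs one strategy-proof rule that caters to exponentially many types. We obtain it from a matroid. We use two standard facts (Oxley, 2011, Chapter~1). First, a nonempty family of sets that is closed under taking subsets is the family of independent sets of a matroid if its minimal dependent sets satisfy circuit elimination. This means that $(X_1\cup X_2)\setminus\{e\}$ is dependent whenever $X_1\ne X_2$ are minimal dependent sets and $e\in X_1\cap X_2$. Second, the rank of $S$, defined as the largest size of an independent subset of $S$, is nondecreasing and submodular.

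\begin{lemma}\label{lem:matroid}
Given a finite list of subsets of $\cD$, let $\lambda(X)$ count the entries that contain $X$. Let $\ell\ge1$ and $\Delta\ge0$ be integers such that $\lambda(X)\le\Delta$ whenever $|X|\ge\ell$, and put $R=\ell+2\Delta$. Call $I$ independent if $|X|+\lambda(X)\le R$ for every $X\subseteq I$ with $|X|\ge\ell$. These are the independent sets of a matroid.
\end{lemma}

\begin{proof}
Each function $X\mapsto1\{X\subseteq S\}$ is nonincreasing and supermodular. Hence so is $\lambda$, and $\Phi(X)=|X|+\lambda(X)$ is supermodular. A minimal dependent set $X$ has $|X|\ge\ell$ and $\Phi(X)\ge R+1$, so $|X|\ge R+1-\Delta$.

Let $X_1\ne X_2$ be minimal dependent sets containing $e$, and suppose that $X=(X_1\cup X_2)\setminus\{e\}$ is independent. Since $|X|\ge|X_1|\ge\ell$, we have $|X|\le\Phi(X)\le R$. Thus
\[
|X_1\cap X_2|\ge2(R+1-\Delta)-(R+1)=\ell+1.
\]
The intersection is independent by minimality, so $\Phi(X_1\cap X_2)\le R$. Supermodularity now gives $\Phi(X_1\cup X_2)\ge R+2$. Removing $e$ lowers $\Phi$ by at most one, which contradicts $\Phi(X)\le R$.
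\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}(ii)]
\emph{Parameters.} Let $H$ be the binary entropy function, so that $b(\varphi)-1=e^{-H(\varphi)/\varphi}$. By continuity, choose $\varphi\in(0,\theta)$ and $a_1$ with $a<a_1<b(\varphi)$. Put
\[
r=1-\frac1{b(\varphi)},\quad\alpha=\frac r\varphi,\quad
\ell=\lfloor rK\rfloor,\quad q=\lfloor\alpha K\rfloor,\quad N=\lceil a_1^K\rceil.
\]
Since $b(\varphi)-1\le\varphi<1$, we have $0<r<\alpha<1$. A fixed $\ell$-element set lies in a uniform $q$-element set with probability $\pi=\binom q\ell/\binom K\ell$. Stirling's formula gives
\[
K^{-1}\log\pi\to\alpha H(\varphi)-H(r)=-\log b(\varphi).
\]
Hence there is $\gamma>0$ with $N\pi\le e^{-2\gamma K}$ for all large $K$. Let $\tau=\lceil1/\gamma\rceil$. As $r<\theta\alpha$, we can fix $\eta>0$ such that
\[
r+2\eta\tau<\theta\alpha,\qquad2\eta\tau\le1/2,\qquad H(2\eta\tau)\le\gamma.
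\]
Set $m=\lfloor\eta K\rfloor$ and $R=\ell+2m\tau$. Then $\ell+m\le R\le q$ and $\binom R\ell\le\binom K{2m\tau}\le e^{\gamma K}$.

\emph{A random population.} Independently for $j=1,\dots,N$, draw a uniform ranking $t_j$. Let $F_j$ be its top set of size $q$, and draw a uniform $m$-element subset $A_j$ of $F_j$. The population gives weight $1/N$ to each type $j$, which has ranking $t_j$ and outcomes $Y(d)=1\{d\in A_j\}$.

If type $j$ is not sampled, then $A_j$ remains uniform given the data and $t_j$. Every treatment then has conditional mean outcome at most $m/q$ for this type. Averaged over the population, every STR therefore satisfies
\begin{equation}\label{eq:learner}
\E W(\widehat\delta)\le\frac mq+\frac nN\to\frac\eta\alpha.
\end{equation}

\emph{A good strategy-proof rule.} Let $\mathcal E$ be the event that no $\ell$-element set lies in more than $\tau$ of the sets $F_j$. Its complement has probability at most $2^K(N\pi)^\tau\le2^Ke^{-2K}$.

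Let $G_j$ consist of $A_j$ and the $R-m$ best treatments outside $A_j$ according to $t_j$. Call $j$ \emph{isolated} if $|G_j\cap F_{j'}|<\ell$ for all $j'\ne j$. A given type fails to be isolated with probability at most $N\binom R\ell\pi\le e^{-\gamma K}$.

On $\mathcal E$, apply Lemma~\ref{lem:matroid} to the list of all sets $U_d(t_j)$ with $1\le j\le N$ and $d\in A_j$. The $m$ entries of type $j$ lie in $F_j$, so the hypothesis holds with $\Delta=m\tau$. We claim that, for each isolated $j$,
\begin{equation}\label{eq:rank}
\operatorname{rank}(S)=|S\cap G_j|\quad\text{for every top set $S$ of $t_j$}.
\end{equation}

First take $X\subseteq G_j$ with $|X|\ge\ell$. By isolation, only entries of type $j$ can contain $X$, and $X\subseteq U_d(t_j)$ implies $d\notin X$. Thus $\lambda(X)\le|A_j\setminus X|\le R-|X|$. So $G_j$ is independent, which gives ``$\ge$'' in \eqref{eq:rank}.

The reverse inequality is immediate if $S\subseteq G_j$. Otherwise, the top set $S$ contains all of $G_j\setminus A_j$, and so $|S\cap G_j|=R-|A_j\setminus S|\ge\ell$. Let $X\subseteq S$ be independent with $|X|\ge\ell$. It lies in $U_d(t_j)$ for every $d\in A_j\setminus S$. Hence $|X|\le R-\lambda(X)\le R-|A_j\setminus S|$. This proves \eqref{eq:rank}.

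If $\mathcal E$ holds and some type is isolated, then $\operatorname{rank}(\cD)=R$ and $v=\operatorname{rank}/R\in\cV$. By \eqref{eq:rank}, $\delta_v$ gives each isolated type $j$ the uniform lottery on $G_j$, whose mean outcome is $m/R$. Consequently,
\[
\E W^*\ge\frac mR\,\PP(\mathcal E\text{ holds and type $1$ is isolated})\to\frac{\eta}{r+2\eta\tau}.
\]
Together with \eqref{eq:learner}, this yields
\[
\liminf_{K\to\infty}\cR^{\mathrm{full}}_\theta(\cP_{\mathrm{all}},n)\ge\eta\Big(\frac{\theta}{r+2\eta\tau}-\frac1\alpha\Big)>0.\qedhere
\]
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Balcan, M.-F., \& Harvey, N. J. A. (2018). Submodular functions: Learnability, structure, and optimization. \emph{SIAM Journal on Computing}, 47. arXiv:1008.2159.
\item Cheraghchi, M., Klivans, A., Kothari, P., \& Lee, H. K. (2012). Submodular functions are noise stable. \emph{SODA}. arXiv:1106.0518.
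\item Devroye, L., \& Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.
\item Dughmi, S., Han, L., \& Nisan, N. (2014). Sampling and representation complexity of revenue maximization. \emph{WINE}.
\item Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}. Gordon and Breach.
\item Esmer, B. C., Kulik, A., Marx, D., Neuen, D., \& Sharma, R. (2022). Faster exponential-time approximation algorithms using approximate monotone local search. arXiv:2206.13481.
\item Feldman, V., Kothari, P., \& Vondr\'ak, J. (2014). Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. arXiv:1404.4702.
\item Gibbard, A. (1977). Manipulation of schemes that mix voting with chance. \emph{Econometrica}, 45.
\item Gonczarowski, Y. A., \& Weinberg, S. M. (2021). The sample complexity of up-to-$\varepsilon$ multi-dimensional revenue maximization. \emph{Journal of the ACM}, 68. arXiv:1808.02458.
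\item Han, T. S., \& Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory}, 39.
\item Kaji, T. (2026). A LATE-targeting experimental design for multi-arm RCTs. arXiv:2610.25667.
\item Kido, D. (2023). Incorporating preferences into treatment assignment problems. arXiv:2311.08963.
\item Kitagawa, T., \& Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica}, 86.
\item Klivans, A., O'Donnell, R., \& Servedio, R. (2004). Learning intersections and thresholds of halfspaces. \emph{Journal of Computer and System Sciences}, 68.
\item Linial, N., Mansour, Y., \& Nisan, N. (1993). Constant depth circuits, Fourier transform, and learnability. \emph{Journal of the ACM}, 40.
\item Ma, W. (2023). When is assortment optimization optimal? \emph{Management Science}, 69. arXiv:2105.10433.
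\item Manski, C. F. (2004). Statistical treatment rules for heterogeneous populations. \emph{Econometrica}, 72.
\item Oxley, J. (2011). \emph{Matroid Theory} (2nd ed.). Oxford University Press.
\item Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory}, 21.
\item Zhou, Z., Athey, S., \& Wager, S. (2023). Offline multi-action policy learning: Generalization and optimization. \emph{Operations Research}, 71.
\end{list}}

\end{document}
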